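# One bandwidth rule for the trapezoidal spectral estimator, with exact optimal constants over many smoothness classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trapezoidal lag-window estimator of a spectral density has mean squared error of order $1/N$ for MA processes, $\log N/N$ for ARMA processes, and $N^{-2r/(2r+1)}$ under smoothness of order $r$. Each case needs its own bandwidth. We determine what can be achieved when the bandwidth must be read from the data. The setting is a fixed frequency at which the spectral density is positive, and a mean-zero series, not necessarily Gaussian or linear, that satisfies summability conditions on its cumulants.

A single rule is proposed, which is told nothing about the type or degree of smoothness. It attains the three rates above for each fixed MA process, ARMA process, and process whose bias has exact polynomial order. Among all estimators with mean squared error $O(1/N)$ under Gaussian white noise, it also has asymptotically the smallest maximal risk, *constant included*, simultaneously over all convex classes that satisfy a stated regularity condition. The condition is verified for MA classes of growing order, geometric decay, Hölder classes of noninteger order $r>1$, and, at frequency zero, polynomially weighted $\ell_p$ classes. In particular, no estimator attains the three classical rates uniformly at the same time.

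**Keywords.** Adaptive estimation, bandwidth choice, correlogram, exact constants, flat-top lag-windows, minimax risk.

## 1. Introduction

Let $X_1,\dots,X_N$ be observed from a strictly stationary series with mean zero, autocovariance $R(s)$, and spectral density $f(x)=\frac1{2\pi}\sum_sR(s)\cos(sx)$. The aim is to estimate $f(w)$ at a fixed $w\in[0,\pi]$. For $w=0$ this amounts to estimating the large-sample variance of the sample mean. Put $\eta=1$ if $w\in\{0,\pi\}$ and $\eta=0$ otherwise. An estimator $\check f$ is judged by
$$Risk(\check f)=E\big(\check f/f(w)-1\big)^2 .$$

Politis and Romano (1994) showed that correcting the bias of Bartlett's estimator leads to a trapezoidal lag-window. With a suitable bandwidth, this one window gives mean squared error $O(1/N)$ for moving averages, $O(\log N/N)$ under geometric decay of $R$, and $O(N^{-2r/(2r+1)})$ if $\sum|s|^r|R(s)|<\infty$. They singled out bandwidth choice as the main practical problem. Their advice was to find a lag beyond which the correlogram looks negligible, and to truncate at twice that lag.

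Politis (2003) turned this advice into a threshold rule and analyzed it under specific forms of decay. McElroy and Politis (2022) and Kurtz-Garcia and Flegal (2026) are recent developments of bias-corrected windows. Data-driven spectral estimators with guarantees for integrated loss are due to Neumann (1996) and Efromovich (1998), among others.

For estimation at a point, the sharpest theory concerns the Gaussian white noise model. There, ignorance of the smoothness costs a logarithm (Lepski (1990), Brown and Low (1996)). Exact constants were found by Lepski and Spokoiny (1997), Tsybakov (1998), Lepski and Levit (1998), and Klemelä and Tsybakov (2001). Each of these papers fixes a scale of classes and builds an estimator from kernels suited to that scale. The statistician need not know how smooth the function is, but must know in which sense it is smooth. The general theory of Cai and Low (2005) covers collections of convex classes, up to constant factors.

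We show that the sense of smoothness need not be known either. The plain trapezoid, with one rule for reading the correlogram, attains the exact optimal constant on every class that is regular in the sense of Section 3.1. Optimality is among estimators that keep the $1/N$ rate under white noise. For example, the maximal risk is asymptotically
$$4(1+\eta)\,\frac{m\log m}{N}\qquad\text{and}\qquad \frac{2(1+\eta)}{d}\,\frac{\log N\,\log\log N}{N}$$
over MA($m$) processes with $m\to\infty$, $m=o(N^{2/5})$, and over autocovariances decaying at least as fast as $e^{-ds}$, respectively. All results assume conditions (A1) and (A2) of Section 2.3.

Section 2 introduces the rule and gives its performance for individual processes. Section 3 contains the main theorem and the examples. Section 4 offers comments and conclusions. The proofs are in the Appendix.

## 2. A rule for reading the correlogram

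**2.1. The idea.** Three heuristic observations lead to the rule.

First, many individually negligible autocovariances can add up to a large bias. The correlogram should therefore be examined through smooth weighted sums over bands of lags.

Second, enlarging the truncation lag from $m$ to $M$ multiplies the variance by $M/m$. A false alarm is affordable if its probability is a little below $m/M$. So the squared standardized evidence required for this move should be about $2\log(M/m)$. Short moves are cheap, and a regularly decaying correlogram can be followed all the way to the ideal bandwidth.

Third, once a band of lags is inside the flat part of the window, it contributes no bias at all. The leading error then consists only of what went undetected. Thus the exact constant is decided by a detection problem, and a sum of squares solves that problem for all smooth shapes at once.

**2.2. The estimator.** Let $\check R(s)=(N-s)^{-1}\sum_{t=1}^{N-s}X_tX_{t+s}$ be the unbiased autocovariances. For a sequence $v=(v_s)_{s\ge1}$ put
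$$\Lambda(v)=\frac1\pi\sum_{s\ge1}v_s\cos(sw)\check R(s).$$
The trapezoidal estimator at *level* $k$ is
$$\hat f_k=\frac{\check R(0)}{2\pi}+\Lambda(\lambda_k),\qquad \lambda_k(s)=\min\{1,(2-s/2^{k+1})_+\}.$$

Let $\varphi$ be Meyer's bell. This is a nonnegative $C^\infty$ function supported on $[1/3,4/3]$, with $\varphi(x)^2+\varphi(2x)^2=1$ and $\varphi(2x)=\varphi(1-x)$ on $[1/3,2/3]$. The sequences
$$e_{k,i}(s)=2^{1-k/2}\varphi(s/2^k)\cos\frac{(2i-1)\pi s}{2^k},\qquad k\ge1,\quad 1\le i\le2^{k-1},$$
form an orthonormal basis of $\ell_2(\{2,3,\dots\})$. They are the Fourier coefficients of the symmetrized periodic Meyer wavelets (Meyer (1992), Chapter 3). Level $k$ involves only lags between $2^k/3$ and $2^{k+2}/3$.

Let $K=\lfloor\log_2N^{2/5}\rfloor$. Choose a starting level $k_0\ge1$ with $m_0=2^{k_0}\le N^{2/5}/32$. The default is $k_0=1$, but $k_0$ may depend on $N$. Define
$$\tau=\sqrt{\frac{2(1+\eta)}N},\qquad z_{k,i}=\frac{\Lambda(e_{k,i})}{\tau\hat f_K},\qquad W_k=\sum_i\big(|z_{k,i}|-4\sqrt i\,\big)_+^2 .$$
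Thus $W_k$ measures the evidence at level $k$. A move up by $l$ levels is charged
$$pen(l)=2l\log2+4\sqrt l .$$
A chain $k_0<k_1<\dots<k_p\le K$ receives the score
$$\sum_{q=1}^p\big\{W_{k_q}-pen(k_q-k_{q-1})\big\},\tag{1}$$
and the chain with $p=0$ receives zero. Let $\hat k$ be the last level of a chain with maximal score, taking the smallest such level in case of ties. If $\hat f_K\le0$, put $\hat k=k_0$. The proposed estimator is
$$\hat f=\max(\hat f_{\hat k},0).\tag{2}$$
To compute $\hat k$, set $G(k_0)=0$ and $G(k)=W_k+\max_{k_0\le j<k}\{G(j)-pen(k-j)\}$, and maximize $G$.

**2.3. A general risk bound.** Fix $D\ge10$ and $\gamma\ge1$. Let $\mathcal P$ be the set of strictly stationary mean-zero processes such that

(A1) $\ \sum_{t_2,\dots,t_p}|cum(X_0,X_{t_2},\dots,X_{t_p})|\le D^p(p!)^\gamma$ for all $p\ge2$;

(A2) $\ \sum_s|s|^{1/2}|R(s)|\le D$ and $f(w)\ge1/D$.

The estimator does not use $D$ or $\gamma$. For suitable values of these constants, (A1) holds for two-sided linear processes with summable coefficients and for $m$-dependent processes, provided the $L_p$ norms of the innovations, respectively the observations, grow at most polynomially in $p$.

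Smoothness is expressed through the scale-free sequence $\rho_s=R(s)/(2\pi f(w))$, $s\ge1$. Let $b(m)$ be the uniform distance of the function
$$x\mapsto2\sum_{s\ge1}\rho_s\cos(sw)\cos(sx)$$
from the trigonometric polynomials of degree at most $m$. Up to an additive constant, this function is $\{f(w+x)+f(w-x)\}/(2f(w))$. Clearly $b(m)\le2\sum_{s>m}|\rho_s|$. Trapezoidal smoothing is twice one Fejér mean minus another, so it has norm at most 3. It also reproduces polynomials of degree $2^{k+1}$, and hence
$$|E\hat f_k/f(w)-1|\le4b(2^{k+1}).\tag{3}$$

**Theorem 1** *There is $C=C(D,\gamma,w)$ such that, for all large $N$, all processes in $\mathcal P$, and all $m\in[m_0,N^{2/5}/32]$,*
$$Risk(\hat f)\le C\Big\{b(m)^2+\frac mN\log\frac{2m}{m_0}\Big\}.$$

**2.4. MA models, ARMA models and polynomial decay.** For the standard individual processes, the logarithm in Theorem 1 is not incurred.

**Theorem 2** *Let $k_0$ be fixed, and fix a process in $\mathcal P$.*

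*(a) If $R(s)=0$ for all large $s$, then $Risk(\hat f)=O(1/N)$.*

*(b) If $R$ is the autocovariance of an ARMA model, then $Risk(\hat f)=O(\log N/N)$.*

*(c) Let $r\ge1$. Suppose $b(m)=O(m^{-r})$, and that for some $c>0$ the bias of $\hat f_k$ is at least $c2^{-rk}$ in absolute value for all large $k$. Then $Risk(\hat f)=O(N^{-2r/(2r+1)})$.*

The bias in (c) does not depend on $N$. Part (c) applies, for instance, if $w=0$ and $R(s)\sim cs^{-r-1}$.

## 3. The exact price of not knowing the bandwidth

**3.1. The main theorem.** Let $\mathcal K_N$ be convex sets of summable sequences, symmetric about zero. Let $\mathcal P(\mathcal K_N)$ consist of the processes in $\mathcal P$ with $\rho\in\mathcal K_N$. Take $M=M_N$ with $M/m_0\to\infty$ and $M=o(N^{2/5})$, and put
$$u=\sqrt{\frac{2\log(M/m_0)}N},\qquad \Delta_N=\sup\Big\{2\sum_s\rho_s\cos(sw):\ \rho\in\mathcal K_N,\ \sum_s\rho_s^2\le u^2\Big\}.$$
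This is the modulus of continuity of Donoho and Liu (1991), evaluated at $u$.

A *flat-top shape* is a compactly supported Lipschitz function $\lambda$ on $[0,\infty)$ that equals 1 near zero and has a derivative of bounded variation. For such a shape define
$$\Psi_N(\lambda)=\sup_{\rho\in\mathcal K_N}\Big|2\sum_s\{1-\lambda(s/M)\}\rho_s\cos(sw)\Big|+u\Big\{2(1+\eta)M\int_0^\infty\lambda^2\Big\}^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\Delta_N\le(1+o(1))\Psi_N(\lambda).\tag{4}$$
We call $(\mathcal K_N)$ *regular at scale $M$* if the following hold.

(R1) $\liminf_N\Delta_N/(u\sqrt M)>0$.

(R2) $\lim_{T\to\infty}\limsup_N\sup_{\mathcal K_N}b(TM)/(u\sqrt M)=0$, and $\sup_{\mathcal K_N}\sum_{s>N^{2/5}}s^{1/2}|\rho_s|\to0$.

(R3) For each $\epsilon>0$ there is a flat-top shape with $\Psi_N(\lambda)\le(1+\epsilon)\Delta_N$ for all large $N$.

Conditions (R1) and (R2) identify $M$ as the critical range of lags. Condition (R3) says that some lag-window, designed with full knowledge of the class, nearly gives equality in (4).

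**Theorem 3** *Let $(\mathcal K_N)$ be regular at scale $M$.*

*(a) The estimator (2), which depends on neither $\mathcal K_N$ nor $M$, has risk $O(m_0/N)$ under standard Gaussian white noise, and*
$$\sup_{\mathcal P(\mathcal K_N)}Risk(\hat f)\le(1+o(1))\,\Delta_N^2 .$$

*(b) Let $\check f$ be any estimator whose risk under standard Gaussian white noise is $O(m_0/N)$, or merely at most $(m_0/N)(M/m_0)^{o(1)}$. Then*
$$\sup_{\mathcal P(\mathcal K_N)}Risk(\check f)\ge(1-o(1))\,\Delta_N^2 ,$$
*even if the supremum is restricted to Gaussian processes.*

Once the order of the risk under white noise is prescribed, there is therefore no first-order trade-off between regular classes, whether or not they are nested. An estimator that meets the prescription and is tailored to one class cannot improve on (2) for that class.

**3.2. Four families of classes.** For noninteger $r$, let $[H]_r$ be the Hölder constant of order $r-\lfloor r\rfloor$ of the derivative $H^{(\lfloor r\rfloor)}$. For functions on the real line, put
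$$\omega_r=\sup\{H(0):[H]_r\le1,\ \|H\|_2\le1\}.$$

**Theorem 4** *Let $k_0$ be fixed. Each of the following classes is regular at a suitable scale, and the optimal risk in Theorem 3 is as stated.*

*(a) If $\rho_s=0$ for $s>m$, where $m\to\infty$ and $m=o(N^{2/5})$, then*
$$\Delta_N^2\sim4(1+\eta)\,\frac{m\log m}N .$$

*(b) If $|\rho_s|\le Le^{-ds}$, with $L,d>0$, then*
$$\Delta_N^2\sim\frac{2(1+\eta)}d\,\frac{\log N\log\log N}N .$$

*(c) Let $w=0$, $r\ge1$, $1\le p\le\infty$ and $a=r+1-1/p$. If the $\ell_p$ norm of $(s^a\rho_s)$ is at most $L$, then $\Delta_N$ is of order $(\log N/N)^{r/(2r+1)}$, with the constant given by (12) below. For $p=1$, that is, for $\sum_{s\ge1}s^r|\rho_s|\le L$,*
$$\Delta_N^2\sim4\{(2r+1)L\}^{2/(2r+1)}\Big\{\frac{\log N}{(r+1)N}\Big\}^{2r/(2r+1)}.$$

*(d) Let $r>1$ be noninteger. If $[2\sum_s\rho_s\cos(s\,\cdot)]_r\le L$, that is, $[f]_r\le Lf(w)$, then*
$$\Delta_N^2\sim\omega_r^2\,L^{2/(2r+1)}\Big\{\frac{4\pi(1+\eta)\log N}{(2r+1)N}\Big\}^{2r/(2r+1)}.$$

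In case (a), the plug-in estimator that knows $m$ has risk asymptotic to $2(1+\eta)m/N$. The price of reading the order from the data is therefore the factor $2\log m$.

Case (b) shows that the $1/N$ rate for moving averages is incompatible with a *uniform* $\log N/N$ rate under geometric decay. By Theorem 2(b), the extra $\log\log N$ is not paid at any fixed ARMA process.

## 4. Comments and conclusions

**4.1. Relation to earlier work.** The closest result is that of Klemelä and Tsybakov (2001), for the white noise model. They reduce sharp adaptation on a given scale of classes to an optimal recovery problem, whose solution supplies the kernels of the estimator. Here optimal recovery is used only to evaluate the risk. The extremal kernels of Theorem 4 differ from class to class, yet none of them is ever computed. To our knowledge, an estimator that is exact across these different scales has not been given before, even for the white noise model.

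Several ingredients are borrowed. The lower bound follows the two-point method of Lepski (1990) and Brown and Low (1996). Thresholds involving the logarithm of a ratio of bandwidths appear in Lepski and Spokoiny (1997), and adaptation over infinitely smooth classes is the subject of Lepski and Levit (1998). Neumann (1996) thresholded wavelet coefficients of the periodogram under a condition like (A1). The term $4\sqrt l$ in the penalty is a complexity weight in the sense of Barron, Birgé and Massart (1999). The new elements are the chain criterion (1) and its combination with a flat top.

**4.2. Scope.** The results are asymptotic. The two constants 4 in the rule were chosen to make the proofs simple, and no finite-sample performance is claimed. The frequency is fixed, the mean is known, and $f(w)$ is bounded away from zero. For Hölder classes of integer order, and for the classes of Theorem 4(c) at $w\neq0$, Theorem 1 gives a risk bound, but we do not claim an exact constant.

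Within this scope, the estimator (2) with $k_0=1$ has the following properties.

- It is nonnegative and needs no information about smoothness.
- It attains the three rates of Politis and Romano (1994) at the processes of Theorem 2.
- On every regular class, no estimator with risk $O(1/N)$ under white noise has asymptotically smaller maximal risk.

## Appendix: Technical proofs

Constants $c,C$ may change from line to line. They are uniform over $\mathcal P$, except in the proof of Theorem 2. We take $N$ large, and write $|v|_2$ for the $\ell_2$ norm. Taking the positive part in (2) cannot increase the error, so it suffices to study $\hat f_{\hat k}$. Put
$$\xi(v)=\frac{\Lambda(v)-E\Lambda(v)}{\tau f(w)},\qquad \zeta_k=\frac{\hat f_k-E\hat f_k}{f(w)},\qquad \delta(v)^2=\sum_{s\ge0}(v_{s+1}-v_s)^2,$$
with $v_0=0$.

**Lemma 1** *Let $|v|_2=1$, with $v$ supported on $s\le4N^{2/5}$.*

*(a) $Var\,\xi(v)=1+O(\delta(v)^{1/2}+N^{-3/10})$, and $E\xi(v)^4\le C$.*

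*(b) If $H\ge\max\{1,Var\,\xi(v)\}$, then $P(\xi(v)\ge x)\le Ce^{-x^2/(2H)}$ for $0\le x\le\log^3N$.*

*The fourth moment bound and (b), with $H=C$, also hold for $\pm\sqrt N(\check R(0)-R(0))$.*

PROOF. We have
$$N\,Cov(\check R(s),\check R(s'))=\sum_h\chi_h\big\{R(h)R(h+s'-s)+R(h+s')R(h-s)+cum(X_0,X_s,X_h,X_{h+s'})\big\},$$
where the weights $\chi_h$ depend on $s,s'$ and equal $1+O(\min\{1,(|h|+s+s')/N\})$. Multiply by $v_sv_{s'}\cos(sw)\cos(s'w)/\pi^2$ and sum over $s,s'$.

The cumulant term contributes $O(\max_sv_s^2)=O(\delta(v))$. In the other two terms, replacing $\chi_h$ by 1 costs $O(N^{-3/10})$, by (A2), the bound $\min(1,x)\le\sqrt x$, and Young's inequality. With $g(x)=\sum v_s\cos(sx)$, what remains is
$$\frac1\pi\int_{-\pi}^\pi f(x)^2\{g(x-w)+g(x+w)\}^2dx .$$
Now $\int g^2=\pi$ and $\int x^2g(x)^2dx\le C\delta(v)^2$, while $f$ is Hölder of order $1/2$ by (A2). Each of the two squared terms therefore contributes $f(w)^2+O(\delta(v)^{1/2})$. If $\eta=1$, the two translates of $g$ coincide. If $\eta=0$, at least one of $x\pm w$ is bounded away from $2\pi\mathbb Z$, so the cross term is $O(\delta(v))$. This proves the variance formula.

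Next write $\Lambda(v)=\sum_{t,t'}A(t,t')X_tX_{t'}$. The entries of $A$ are at most $C/N$, and its absolute row and column sums are at most $CN^{-4/5}$. By the product formula for cumulants (Brillinger (1975), Theorem 2.3.2), the $p$th cumulant of $\Lambda(v)$ is a sum over at most $(2p)!$ indecomposable partitions of $p$ pairs of indices. Partitions with singletons contribute nothing.

View the blocks of a partition as vertices and the pairs as edges. The graph is connected and has at most $p$ vertices, so some edge lies outside a spanning tree. Bound the factors of such edges by $C/N$. Then sum over the indices from the leaves to the root, using (A1) within blocks and the row or column sums along tree edges. The root contributes a factor $N$. For $p\ge3$ this gives
$$|cum_p(\xi(v))|\le C^p(p!)^{2\gamma+2}N^{p/2-4(p-1)/5}\le C^p(p!)^{2\gamma+2}N^{-(p-2)/10}.$$
The fourth moment bound follows.

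We now use the inequality of Bentkus and Rudzkis (Saulis and Statulevičius (1991), Lemma 2.4). If $E\xi=0$, $0<a\le1$, and $|cum_p(\xi)|\le(p!/2)^{1/a}HB^{2-p}$ for all $p\ge2$, then
$$P(\xi\ge x)\le C\exp\Big\{-\frac{x^2}{2(H+x^{2-a}B^{-a})}\Big\}.$$
Taking $B=cN^{1/10}$ gives (b). The cumulant argument applies equally to lag zero. $\square$

**Lemma 2** *(a) $|E\Lambda(e_{k,i})|\le C2^{-k/2}f(w)\,b(2^{k-2})$ for $2\le k\le K$.*

*(b) $\delta(e_{k,i})\le Ci2^{-k}$.*

*(c) For a flat-top shape $\lambda$ and any $M\ge1$, $|\langle\lambda(\cdot/M),e_{k,i}\rangle|\le C_\lambda2^{k/2}i^{-2}$.*

PROOF. The function $\sum_se_{k,i}(s)\cos(sx)$ has $L_1$ norm at most $C2^{-k/2}$, because $\varphi$ is smooth and modulation only translates the kernel. It is orthogonal to polynomials of degree $2^{k-2}$, which gives (a). Part (b) follows from the mean value theorem.

In (c), the coefficient vanishes unless $2^k\le C_\lambda M$. In that case the second differences of $\varphi(s/2^k)\lambda(s/M)$ have absolute sum at most $C_\lambda2^{-k}$. Sum by parts twice against $\cos(s\theta)$, where $\theta=(2i-1)\pi/2^k\in(0,\pi)$. $\square$

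Let $\Omega$ be the event that $|\hat f_K/f(w)-1|\le N^{-1/6}$ and that $|\xi(e_{k,i})|\le\log N$ for all $k\le K$ and all $i$. By (A2), $b(2^K)\le CN^{-1/5}$. Hence (3) and Lemma 1 show that $P(\Omega^c)$ is smaller than any power of $1/N$. The estimators $\hat f_k$, $k\le K$, have bounded fourth moments. So $\Omega^c$ contributes $o(1/N)$ to the risk, and we may work on $\Omega$.

The next lemma says that little is left beyond $\hat k$.

**Lemma 3** *On $\Omega$, for $\hat k<j\le k\le K$,*
$$\sum_{h=j}^kW_h\le2(k-\hat k)\log2+4\sqrt{j-\hat k}+4(k-j),\qquad |z_{k,i}|\le4\sqrt i+\sqrt{6(k-\hat k)} .\tag{5}$$
*If $\hat k<k\le K-3$, then also*
$$|\hat f_k-\hat f_{\hat k}|\le Cf(w)\sqrt{2^k(k-\hat k)/N}.\tag{6}$$

PROOF. Appending $j,j+1,\dots,k$ to the best chain cannot raise its score. This is the first bound. The second follows by taking $j=k$, since $pen(l)\le6l$.

The sequence $\lambda_k-\lambda_{\hat k}$ vanishes outside $(2^{\hat k+1},2^{k+2})$, so its expansion involves only levels $\hat k<h\le k+3$. By Lemma 2(c) and (5),
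$$|\hat f_k-\hat f_{\hat k}|\le C\tau\hat f_K\sum_{h=\hat k+1}^{k+3}2^{h/2}\sum_ii^{-2}\Big(\sqrt i+\sqrt{h-\hat k}\Big),$$
which gives (6). $\square$

The main step is to show that selecting the level puts no logarithm into the stochastic error.

**Lemma 4** *For $k_0\le k\le K$, $\ E(\zeta_{\hat k}^21_\Omega)\le C\{b(2^k)^2+2^k/N\}$.*

PROOF. Let $k_*$ be the smallest integer with $k_*\ge k+2$ and $2^{k_*}\ge C_1Nb(2^k)^2$. For large $C_1$, Lemma 2(a) gives $|E\Lambda(e_{j,i})|\le\tau f(w)/4$ for $k_*<j\le K$. Therefore, on $\Omega$,
$$|z_{j,i}-\xi(e_{j,i})|\le1/2\qquad(k_*<j\le K).\tag{7}$$
We claim that
$$P(\hat k=k_*+l,\ \Omega)\le C2^{-l}l^{-3},\qquad l\ge1.\tag{8}$$
We may assume that $l$ exceeds a large constant and that $k_*+l\le K$. Put
$$h=\max\{k_*,\lceil16\log_2l\rceil\},\qquad l'=k_*+l-h,$$
so that $l\ge l'\ge l-16\log_2l-1\ge l/2$. Call a pair $(j,i)$ with $j>h$ *active* if $|z_{j,i}|>4\sqrt i$, and *near* if $i\le2^{j/2}$.

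By (7), an active pair has $3\sqrt i\le|\xi(e_{j,i})|\le\log N$ on $\Omega$. By Lemma 1, the probability that $\Omega$ occurs and some active pair is not near is at most
$$C\sum_{j>h}\ \sum_{i>2^{j/2}}e^{-ci}\le Ce^{-cl^8}.$$
We may therefore suppose that all active pairs are near.

Let $v$ be a unit vector in the span of the near $e_{j,i}$ with $h<j\le K$. Lemma 2(b) and the Cauchy–Schwarz inequality give
$$\delta(v)^2\le C\sum_{j>h}\ \sum_{i\le2^{j/2}}i^24^{-j}\le C2^{-h/2}\le Cl^{-8}.$$
So Lemma 1(b) applies to $v$ with $H=1+1/l\le4/3$.

Let $j_1<\dots<j_p=\hat k$ be the levels of the best chain that exceed $h$. Put $l_1=j_1-h$ and $l_q=j_q-j_{q-1}$ for $q>1$, so that $\sum l_q=l'$. Each level $j_q$ contains an active pair: otherwise deleting it would raise the score, since $pen$ is positive and strictly subadditive. Deleting all of them cannot raise the score, and $pen$ is increasing, so
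$$\sum_qW_{j_q}\ge\Pi:=\sum_qpen(l_q),\qquad\text{where }\Pi\le6l.$$

For each active pair at these levels, record the sign $\sigma$ of $z_{j,i}$ and the integer $d=\lceil|z_{j,i}|-4\sqrt i\,\rceil\ge1$, and put $y=d+2\sqrt i$. Call the levels, active pairs, signs and integers a *configuration*. Then $\sum d^2\ge\Pi$. By (7), $\sigma\xi(e_{j,i})\ge y$ for every recorded pair. On $\Omega$ we also have $\sum y^2\le\log^5N$.

Fix a configuration, and apply Lemma 1(b) to the unit vector proportional to $\sum\sigma y\,e_{j,i}$. Since $y^2\ge d^2+4d+4i$ and $\Pi/H\ge\Pi-6$, the configuration has probability at most
$$C\exp\Big\{-\frac{\sum y^2}{2H}\Big\}\le C\,e^{-\Pi/2}\exp\Big\{-\frac32\sum(d+i)\Big\}.$$
At one level, the sum of the last exponential over all nonempty sets of indices, with their signs and integers, is at most
$$\exp\Big\{2\sum_{i\ge1}\sum_{d\ge1}e^{-3(d+i)/2}\Big\}-1<\frac15 .$$
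Now use $\sum_q\sqrt{l_q}\ge\sqrt{l'}$ and $\sum_{n\ge1}e^{-\sqrt n}\le2$. The total over all configurations is at most
$$C\sum_{p\ge1}\ \sum_{l_1+\dots+l_p=l'}\ \prod_{q=1}^p\frac{2^{-l_q}e^{-2\sqrt{l_q}}}5\le C2^{-l'}e^{-\sqrt{l'}}\sum_{p\ge1}(2/5)^p\le C2^{-l}l^{16}e^{-\sqrt{l/2}}.$$
This proves (8).

The lag-zero part of $\zeta_j$ is the same for all $j$ and has variance $O(1/N)$. The rest is $\tau|\lambda_j|_2\,\xi_j$, where $\xi_j=\xi(\lambda_j/|\lambda_j|_2)$ and $|\lambda_j|_2^2\le C2^j$. The levels $j\le k_*$ together contribute at most $C2^{k_*}/N$. For $j=k_*+l$ and a large constant $C_2$, Lemma 1 and (8) give
$$E(\xi_j^2\,1_{\{\hat k=j\}\cap\Omega})\le C_2l\,P(\hat k=j,\Omega)+(E\xi_j^4)^{1/2}P(\xi_j^2>C_2l)^{1/2}\le C2^{-l}l^{-2}.$$
Multiplying by $C2^j/N$ and summing over $l$ again gives $C2^{k_*}/N$. Finally, $2^{k_*}\le C\{2^k+Nb(2^k)^2\}$. $\square$

PROOF OF THEOREM 1. Let $k_0\le k\le K-3$. If $\hat k\ge k$, apply (3) at level $\hat k$. If $\hat k<k$, apply (6), and then (3) at level $k$. In both cases, on $\Omega$,
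$$|\hat f_{\hat k}/f(w)-1|\le4b(2^k)+|\zeta_k|+|\zeta_{\hat k}|+C\sqrt{2^k(k-\hat k)_+/N}.\tag{9}$$
By Lemmas 1 and 4,
$$Risk(\hat f)\le C\Big\{b(2^k)^2+\frac{2^k}N\big(1+E(k-\hat k)_+\big)\Big\}.\tag{10}$$
Take $k=\lceil\log_2m\rceil$ and use $\hat k\ge k_0$. $\square$

PROOF OF THEOREM 2. Part (a) is immediate from Theorem 1.

(b) The sequence $a_s=R(s)\cos(sw)$ eventually satisfies a linear recurrence with constant coefficients. If it is eventually zero, then $b(m)=0$ for large $m$, and Theorem 1 applies. Otherwise the recurrence can be run backwards, so every block of consecutive terms of a suitable fixed length contains one with $|a_s|\ge ce^{-Cs}$. Thus there is a lag $s$ of exact order $\log N$ with $|a_s|\ge N^{-1/4}$.

Suppose $2^{\hat k+1}<s$. The unit vector at lag $s$ then expands over at most two levels, both above $\hat k$, with $O(s)$ terms in all. On $\Omega$, (5) gives $|\check R(s)\cos(sw)|\le Cs/\sqrt N$. By Chebyshev's inequality this has probability $O(N^{-1/2})$.

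Choose $2^k$ of order $\log N$ with $b(2^k)\le N^{-1/2}$. Then $E(k-\hat k)_+=O(1)$, and (10) applies.

(c) By (3) and the hypotheses, there are fixed $q$ and $j_0$ such that $|E\hat f_{j+q}-E\hat f_j|\ge c2^{-rj}$ for $j\ge j_0$. Choose $2^k$ of order $N^{1/(2r+1)}$.

For $j_0\le j<k$, the event $\{\hat k=j\}\cap\Omega$ implies $|\hat f_{j+q}-\hat f_j|\le C\sqrt{2^j/N}$, by (6). This difference has variance $O(2^j/N)$, so Chebyshev's inequality gives
$$P(\hat k=j,\Omega)\le C2^{-(2r+1)(k-j)}.$$
The same argument applied to $\hat f_{j_0+q}-\hat f_{j_0}$ gives $P(\hat k<j_0,\Omega)=O(1/N)$. Hence $E(k-\hat k)_+=O(1)$, and (10) applies. $\square$

PROOF OF THEOREM 3. (a) The white noise bound is Theorem 1 with $m=m_0$.

Fix $\epsilon>0$ and a shape $\lambda$ as in (R3). Put $\hat f_\lambda=\check R(0)/(2\pi)+\Lambda(\lambda(\cdot/M))$. Fix a large $T$. Below, $C$ may depend on $\lambda$ but not on $T$, and the $o(\cdot)$ terms are for fixed $T$. Note that $\sqrt{M/N}=o(u\sqrt M)$. We work on $\Omega$ and distinguish two cases.

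*Case 1: $2^{\hat k}\ge M/T$.* Apply (9) with $k=\lceil\log_2(TM)\rceil$. Since $(k-\hat k)_+\le2\log_2T+1$, the relative error is at most
$$4b(TM)+|\zeta_k|+|\zeta_{\hat k}|+o(u\sqrt M).$$

*Case 2: $2^{\hat k}<M/T$.* For large $T$, the sequence $v=\lambda(\cdot/M)-\lambda_{\hat k}$ vanishes on $s\le2^{\hat k+1}$. Hence
$$\hat f_\lambda-\hat f_{\hat k}=\tau\hat f_K\sum_{h>\hat k,\ 2^h\le CM}\ \sum_i\langle v,e_{h,i}\rangle z_{h,i}.$$
All these levels are at most $K$, because $M=o(N^{2/5})$. By Lemma 2(c) and (5), the levels with $2^h<16M/T$ contribute at most $Cf(w)T^{-1/2}u\sqrt M$.

The remaining levels are consecutive, and there are $O(\log T)$ of them. On these levels $v$ has the same coefficients as $\lambda(\cdot/M)$. By (5), their total evidence satisfies
$$\sum W_h\le(1+o(1))\,2\log(M/m_0)=(1+o(1))Nu^2.$$
Write $|z_{h,i}|\le(|z_{h,i}|-4\sqrt i)_++4\sqrt i$. Apply the Cauchy–Schwarz and Bessel inequalities to the first part, and Lemma 2(c) to the second. These levels then contribute at most
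$$\tau\hat f_K\Big\{|\lambda(\cdot/M)|_2\Big(\sum W_h\Big)^{1/2}+C\sqrt M\Big\}\le(1+o(1))f(w)\,u\Big\{2(1+\eta)M\int\lambda^2\Big\}^{1/2}.$$
Adding the bias and the stochastic error of $\hat f_\lambda$, the relative error of $\hat f_{\hat k}$ is at most
$$\Psi_N(\lambda)+|\hat f_\lambda-E\hat f_\lambda|/f(w)+CT^{-1/2}u\sqrt M+o(u\sqrt M).$$

By Lemmas 1 and 4, the random terms in both cases have $L_2$ norm on $\Omega$ at most $C\{b(TM)+\sqrt{TM/N}\}$. Therefore, uniformly over $\mathcal P(\mathcal K_N)$,
$$Risk(\hat f)^{1/2}\le(1+\epsilon)\Delta_N+Cb(TM)+CT^{-1/2}u\sqrt M+o(u\sqrt M).$$
Divide by $\Delta_N$ and use (R1) and (R2). Let $N\to\infty$, then $T\to\infty$, and finally $\epsilon\to0$.

(b) If $\rho\in\mathcal K_N$ and $|\rho|_2\le u$, then (R2) gives, uniformly,
$$\sum_ss^{1/2}|\rho_s|\le N^{2/5}u+o(1)\to0.\tag{11}$$
In particular $\Delta_N\to0$. Fix a small $\epsilon>0$, and choose such a $\rho$ with $2\sum\rho_s\cos(sw)\ge(1-\epsilon)\Delta_N$.

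Let $P_0$ be standard Gaussian white noise. Let $P_1$ be the Gaussian process with $R(0)=1$ and $R(s)=(1-\epsilon)\rho_s$ for $s\ge1$. By (11), $P_1$ exists and belongs to $\mathcal P$. Its spectral density $f_1$ satisfies
$$1+(1-\epsilon)^2\Delta_N\le2\pi f_1(w)=1+o(1).$$
Its normalized autocovariance sequence is $\rho$ times a factor in $(0,1)$, so $P_1\in\mathcal P(\mathcal K_N)$.

Let $1+t_1,\dots,1+t_N$ be the eigenvalues of the covariance matrix of the sample under $P_1$. Then $\max|t_n|\to0$ by (11), and
$$\sum t_n^2\le2N(1-\epsilon)^2u^2=4(1-\epsilon)^2\log(M/m_0).$$
Under $P_1$, $\log(dP_1/dP_0)$ has the law of $\frac12\sum\{t_nG_n^2-\log(1+t_n)\}$, with $G_n$ independent standard normal. Its mean is at most $\{(1-\epsilon)^2+o(1)\}\log(M/m_0)$, and its variance is $O(\log(M/m_0))$. Consequently
$$P_1\{dP_1/dP_0>(M/m_0)^{1-\epsilon}\}\to0 .$$

Let $A=\{2\pi\check f>1+\epsilon\Delta_N\}$. By Markov's inequality and (R1), $P_0(A)\le(M/m_0)^{-1+o(1)}$. Hence
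$$P_1(A)\le(M/m_0)^{1-\epsilon}P_0(A)+o(1)\to0.$$
Outside $A$, the relative error under $P_1$ is at least $\{(1-\epsilon)^2-\epsilon-o(1)\}\Delta_N$. Since $\epsilon$ is arbitrary, (b) follows. $\square$

PROOF OF THEOREM 4. In each case we exhibit feasible sequences $\rho$ and flat-top shapes that nearly give equality in (4). This proves (R3) and evaluates $\Delta_N$, from which (R1) is evident.

(a) Take $M=m$. Let $\rho_s$ be proportional to $\cos(sw)$ on $s\le M$, with $|\rho|_2=u$. Then $2\sum\rho_s\cos(sw)\sim u\sqrt{2(1+\eta)M}$. The shape that equals 1 on $[0,1]$ and falls linearly to zero at $1+\epsilon$ has no bias, and $\int\lambda^2\le1+\epsilon$. So $\Delta_N^2\sim2(1+\eta)Mu^2$. Condition (R2) is trivial.

(b) Take $M=\log N/(2d)$. The sequence in (a), with $M$ replaced by $(1-\epsilon)M$, lies in the class for large $N$. Also $\sum_{s>M}|\rho_s|=O(N^{-1/2})=o(u\sqrt M)$ throughout the class, so the shape in (a) has negligible bias. Condition (R2) follows from the geometric decay, and again $\Delta_N^2\sim2(1+\eta)Mu^2$.

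In (c) and (d), $M$ will be of order $(N/\log N)^{1/(2r+1)}$. Then $u\sim\bar u$, where $\bar u^2=2\log N/\{(2r+1)N\}$.

(c) Let $p'$ be conjugate to $p$. Define $\lambda(x)=(1-x^a)_+$ if $p=1$, and $\lambda(x)=\min(1,x^{-a})$ if $p=\infty$. For $1<p<\infty$, let $\lambda(x)\in(0,1]$ solve $1-\lambda=x^{ap}\lambda^{p-1}$. In each case Hölder's inequality on $(0,\infty)$ is an equality, with finite norms:
$$\int\lambda(1-\lambda)=\|x^a\lambda\|_p\,\|x^{-a}(1-\lambda)\|_{p'} .$$
Determine $\beta$ and $M$ from $\beta\sqrt M\|\lambda\|_2=\bar u$ and $\beta M^{r+1}\|x^a\lambda\|_p=L$. Then $\rho_s=(1-o(1))\beta\lambda(s/M)$ is feasible, and
$$2\sum\rho_s\sim2\beta M\int\lambda=2\bar u\sqrt M\|\lambda\|_2+2LM^{-r}\|x^{-a}(1-\lambda)\|_{p'} .$$
The function $\tilde\lambda=\min\{1,(\lambda-\epsilon)_+/(1-2\epsilon)\}$ is a flat-top shape. It satisfies $\tilde\lambda\le\lambda/(1-2\epsilon)$ and $1-\tilde\lambda\le(1-\lambda)/(1-2\epsilon)$. By Hölder's inequality, $\Psi_N(\tilde\lambda)$ is at most $(1+o(1))/(1-2\epsilon)$ times the last display. Thus
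$$\Delta_N\sim2\|\lambda\|_1\Big(\frac L{\|x^a\lambda\|_p}\Big)^{1/(2r+1)}\Big(\frac{\bar u}{\|\lambda\|_2}\Big)^{2r/(2r+1)}.\tag{12}$$
Condition (R2) follows from $\sum_{s>m}|\rho_s|\le Cm^{-r}$. For $p=1$, insert
$$\|\lambda\|_1=\frac r{r+1},\qquad\|x^r\lambda\|_1=\frac r{(r+1)(2r+1)},\qquad\|\lambda\|_2^2=\frac{2r^2}{(r+1)(2r+1)} .$$

(d) Determine $M$ from $L^2M^{-2r-1}=2\pi(1+\eta)\bar u^2$. By Jackson's theorem, $b(m)\le Cm^{-r}$ and $\sum_{s>m}\rho_s^2\le Cm^{-2r}$. Summing over dyadic blocks gives $\sum_{s>m}s^{1/2}|\rho_s|\le Cm^{1-r}$. So (R2) holds.

For the lower bound, take $H$ nearly attaining $\omega_r$. By symmetrization we may take $H$ even. Its derivatives up to order $\lfloor r\rfloor$ are bounded, by interpolation between $\|H\|_2$ and $[H]_r$. Multiplying by a very wide smooth cutoff and by a constant close to 1, we may therefore take $H$ compactly supported.

Place a copy of $LM^{-r}H(M\,\cdot)$ at each of the $2/(1+\eta)$ distinct points $\pm w$ of the circle, and subtract the mean, which is $O(M^{-r-1})$. The result is a function $2\sum\rho_s\cos(sx)$, and by Parseval's identity $|\rho|_2\le\bar u$. After multiplication by $1-o(1)$, $\rho$ is feasible. Hence $\Delta_N\ge(\omega_r-o(1))LM^{-r}$.

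For the upper bound, let $\lambda$ range over $C^\infty$ flat-top shapes, and put $\kappa_\lambda(y)=\pi^{-1}\int_0^\infty\lambda(x)\cos(xy)dx$. This even Schwartz kernel reproduces all polynomials, and $\|\kappa_\lambda\|_2^2=\pi^{-1}\int_0^\infty\lambda^2$. Let $\mathcal G$ be the set of even functions $G$ with $[G]_r\le1$ whose derivatives of orders $0,\dots,\lfloor r\rfloor$ vanish at zero. The window $\lambda(\cdot/M)$ turns $f(w)$ into $\int\kappa_\lambda(y)f(w+y/M)dy$, so
$$\Psi_N(\lambda)\le(1+o(1))LM^{-r}\max_{G\in\mathcal G}F(G,\lambda),\qquad F(G,\lambda)=G(0)-\int\kappa_\lambda G+\|\kappa_\lambda\|_2 .$$
The set $\mathcal G$ is convex, and compact under locally uniform convergence. Its members satisfy $|G(y)|\le|y|^r$. So $F$ is affine and continuous in $G$, and it is convex in $\lambda$. By the minimax theorem of Fan (1953),
$$\inf_\lambda\max_GF=\max_G\inf_\lambda F.$$

Consider $G$ with $\inf_\lambda F(G,\lambda)>-\infty$. Add to $\lambda$ large positive and negative multiples of any $\psi\in C_c^\infty(0,\infty)$. This shows that $|\int\kappa_\psi G|\le\|\kappa_\psi\|_2$. Thus, away from the origin, the Fourier transform of $G$ is square integrable, and $G=H+Q$ with $\|H\|_2\le1$ and $Q$ a polynomial.

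The growth bound on $G$ forces $\deg Q\le\lfloor r\rfloor$, so $[H]_r\le1$. Moreover $F(G,\lambda)=F(H,\lambda)$. Shrinking the support of $\lambda$ by dilation sends $\|\kappa_\lambda\|_2$ to zero, whence $\inf_\lambda F(G,\lambda)\le H(0)\le\omega_r$. This proves (R3) and $\Delta_N\sim\omega_rLM^{-r}$, which is the stated formula. $\square$
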